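\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\RG}{R^{\mathrm G}}
\newcommand{\Rcov}{R^{\mathrm{cov}}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\smin}{smin}

\title{Solvability under a Second-Moment Bound:\\
Gaussian Transfer and the Sharp Price of Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

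\begin{document}
\maketitle

\begin{abstract}
We determine how much of a Gaussian guarantee survives when the measurements obey only a second-moment bound, for arbitrary tasks in any finite dimension. Suppose a learner freezes one of $M$ states after $n$ measurements with law $\cN(\mu,I)$. For every $K\ge1$ there is a learner that uses $\lceil Kn\rceil$ measurements with mean $\mu$ and $\E XX^\top\preceq I$ and fails at most $2M^{1/(2K-1)}$ times as often, in every world. The exponent $1/(2K-1)$ is optimal for every $K$. The upper bound extends to finite interactive protocols, with $M$ counting decision sequences, and to noise that reacts to the learner while keeping its conditional mean and moment bound. Between two fixed failure levels, the worst-case sample overhead is $\Theta(\log M)$, and selecting a sound candidate out of $M$ attains it. If the marginals also have bounded $q$th moments, $q>2$, and the means have diameter $\rho\to0$, then a fixed fraction of extra measurements asymptotically recovers the Gaussian risk of every one-stage task if and only if $\log M=o(\rho^{-(q-2)/(q-1)})$. The transferred learners come from a minimax argument and are not claimed to be efficient.
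\end{abstract}

\section{Introduction}\label{sec:intro}

A learner compresses noisy measurements into a bounded state. A deployed system then uses further noisy measurements, such as verifier scores, to choose among candidates. Sharp analyses of these steps often take the noise to be Gaussian. One example is the covering-margin theorem of \citet{song}, who leaves infinite world classes and noisy or learner-dependent verifiers as open problems. Yet one rarely knows more about noise than its scale. We ask what solvability under Gaussian noise implies when only second moments are controlled. There are four parts to this question: whether every guarantee transfers (Q1); what the transfer costs, and how extra data reduce the cost (Q2); which tasks pay it (Q3); and when lighter tails remove it (Q4).

\paragraph{Gaussian transfer.} For estimating a mean, heavy tails are known to cost little \citep{catoni,lm}. Those proofs use the geometry of one loss. A general task is an arbitrary relation between worlds and programs. Its correct outputs cannot be averaged or put to a vote, and its difficulty need not be visible on pairs of worlds. We show that the cost is nevertheless controlled by one number, the count $M$ of states the learner can freeze. Write $\RG_n$ and $R_N$ for the optimal failure probabilities under Gaussian noise and under a second-moment bound. Then
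\begin{equation}\label{eq:law}
R_{\lceil Kn\rceil}(M)\ \le\ 2\,M^{1/(2K-1)}\,\RG_n(M)\qquad(K\ge1),
\end{equation}
and no smaller exponent is valid. The dimension, the number of worlds and the success regions do not appear. With equal data, each frozen bit can double the failure probability. With twice the data, a doubling takes three bits.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Transfer (Sections~\ref{sec:foundations}--\ref{sec:transfer}).} Theorem~\ref{thm:transfer} proves \eqref{eq:law} outcome by outcome, for finite interactive protocols and learner-dependent noise. It also replaces $\log M$ by the log-likelihood ratio of the decisions against any fixed reference law.
\item \textbf{Sharp price (Section~\ref{sec:price}).} The worst-case factor is $M^{(1+o(1))/(2K-1)}$ as $M\to\infty$, uniformly in $K$ (Theorem~\ref{thm:price}). Between fixed failure levels the worst-case overhead is linear in the number of frozen bits (Theorem~\ref{thm:overhead}). Gaussian noise is therefore not least favorable for general tasks, even up to a constant factor in the sample size.
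\item \textbf{Other moment contracts (Section~\ref{sec:moments}).} For one-stage tasks with $q>2$ moments and weak signals, we find the capacity threshold below which the price vanishes (Theorem~\ref{thm:q}). Under a covariance bound we bound the reliability exponent of infinite world classes by a covering radius (Corollary~\ref{cor:cov}).
\end{enumerate}

\paragraph{Inherited and new.} Frozen states, program menus and success regions are taken from \citet{song}, whose exponent results build on \citet{parklee}. Comparing experiments over problems with $M$ actions goes back to \citet{torgersen}. Replacing observations gradually inside a smoothed extremum is Lindeberg's method in the form used by \citet{chatterjee} and \citet{cck}. What we add is the exact dependence on $M$ and $K$, the interactive theorem and the threshold for higher moments. The main tool is an inequality for nested power means that compares the two kinds of noise with no remainder term. Appendix~\ref{app:attribution} discusses related work, and Appendices~\ref{app:transfer}--\ref{app:moments} contain the proofs.

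\section{Operational foundations}\label{sec:foundations}

A \emph{protocol} is a finite rooted tree. Each internal node $v$ has a real \emph{effort} $t_v\ge0$, and the efforts along each path sum to at most $n$. A \emph{world} $\mu$ assigns a mean $\mu_v\in\R^d$ to each internal node. A run starts at the root, measures, moves to a child, and continues until it reaches a leaf $W$. The leaf thus records every decision made. Logarithms are natural.

A \emph{Gaussian rule} observes at node $v$ a fresh vector $Y_v\sim\cN(t_v\mu_v,t_vI)$. For integer $t_v$ this is equivalent to $t_v$ measurements with law $\cN(\mu_v,I)$. The rule picks a child with probabilities that may depend on everything observed so far. We write $\Prob^{\mathrm G}_\mu$ and $\E^{\mathrm G}_\mu$ for its law and expectation.

A \emph{sampling rule} takes some number of measurements at each node it visits and may use private randomness. It has \emph{budget} $N$ if it never takes more than $N$ measurements in total.

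\begin{definition}[Admissible noise]\label{def:noise}
A \emph{noise} is a kernel that gives the law of the next measurement $X$ from the current node $v$ and the earlier measurements, each tagged with its node. It is \emph{admissible} for $\mu$ if, for every such past,
\[
\E[X\mid\text{past}]=\mu_v,\qquad \E[XX^\top\mid\text{past}]\preceq I .
\]
\end{definition}

The shape of the noise is unknown to the rule. It may depend on the world and on the rule's earlier decisions. Any known positive definite bound reduces to $I$ by a change of coordinates. Because the second moment is uncentered, admissibility forces $|\mu_v|\le1$. Section~\ref{sec:cov} treats covariance bounds.

\begin{definition}[Selection information]\label{def:info}
Fix a positive probability vector $\nu$ on the leaves. For a run of a Gaussian rule, let $r$ be the product of the probabilities that the rule assigned to the moves it made. The \emph{selection information} of the run is $\imath=\log(r/\nu(W))$.
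\end{definition}

With $M$ leaves and uniform $\nu$ we have $\imath\le\log M$. A random move that ignores the data contributes nothing if $\nu$ makes that move with the same probabilities.

\paragraph{Tasks and risks.} A \emph{one-stage task} consists of a set $\Theta$ of worlds with means $\mu_\theta\in\R^d$, a menu of programs, and a failure probability for each program in each world. Both sets may be infinite. A scheme with $M$ states assigns a program to each state and selects the state by a protocol with one internal node and $M$ leaves. Let $\RG_n(M)$ be the infimum of the worst-case failure probability over Gaussian schemes with effort $n$. When all $|\mu_\theta|\le1$, let $R_N(M)$ be the same infimum over sampling schemes with budget $N$, the worst case now running over worlds and admissible noises.

\section{Gaussian transfer}\label{sec:transfer}

\begin{theorem}[Gaussian transfer theorem]\label{thm:transfer}
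Fix a protocol with effort at most $n$, a Gaussian rule, a reference law $\nu$ and $K\ge1$. Let the integer $N$ and the number $A$ satisfy
\begin{equation}\label{eq:A}
A\cdot\Prob\bigl(\Poi(Kn)\le N\bigr)>1 .
\end{equation}
Then there is one sampling rule with budget $N$ such that, for every world $\mu$, every noise admissible for $\mu$ and every leaf $w$,
\begin{equation}\label{eq:transfer}
\Prob(W=w)\ \le\ A\;\E^{\mathrm G}_\mu\Bigl[e^{\imath/(2K-1)}\,\mathbf 1\{W=w\}\Bigr].
\end{equation}
The choice $N=\lceil Kn\rceil$, $A=2$ is always allowed. With $M$ leaves it gives
\[
\Prob(W=w)\le2M^{1/(2K-1)}\,\Prob^{\mathrm G}_\mu(W=w),
\]
and hence \eqref{eq:law} for every one-stage task.
\end{theorem}

\begin{proof}[Proof outline (Appendix~\ref{app:transfer})]
A separation argument reduces the claim to a comparison of Bayes risks. Put $s=2K-1$ and replace each minimum in the Gaussian dynamic program by the soft minimum $(\sum_uF_u^{-s})^{-1/s}$. This replacement costs the factor $e^{\imath/s}$. A unit of Gaussian effort lowers the softened value at relative rate $\frac{s+1}2V$, where $V$ is a variance of the means across the competing decisions. One admissible measurement lowers the same value by a fraction at least $V$, because the soft minimum is bounded by a harmonic mean. So $K=\frac{s+1}2$ measurements per unit of effort keep pace with the Gaussian rule at every instant.
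\end{proof}

\paragraph{Interpretation.} The rule does not depend on the success relation, so one transfer preserves all guarantees of the Gaussian rule at once. If $\log M=o(n)$, the reliability exponent is preserved with $K=1$. If $N$ exceeds $Kn$ by a fixed fraction, then $A$ may tend to $1$ as $Kn\to\infty$. Domination by a factor $c$ bounds total variation by $1-1/c\le\log c$. Hence the rule also simulates the Gaussian outcome to within $\log A+(\log M)/(2K-1)$ in total variation, whatever the dimension.

\paragraph{Noisy verification.} A \emph{pipeline} first trains with effort $n$ and freezes one of $M$ states. Deployment sees only that state. It draws a candidate list from a finite set, using a generator that depends on the state alone. It then runs a verification protocol, determined by the state and the list, with effort at most $n'$ and at most $T$ leaves. Success is any function of the world, the state, the list and the leaf. Scoring $g$ candidates on a fixed schedule and delivering one of them gives $T=g$.

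\begin{corollary}[Learner-dependent verifiers]\label{cor:pipeline}
For every pipeline with Gaussian rules and every $K\ge1$, there is a pipeline with the same states and generator that uses at most $\lceil Kn\rceil$ training measurements and $\lceil Kn'\rceil$ verifier calls. In every world and under every admissible noise, its failure probability is at most $4(MT)^{1/(2K-1)}$ times the Gaussian one.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:transfer} to training, and separately to verification for each state and list. Given the training measurements, the state and the list, the verifier noise is admissible. The two bounds multiply.
\end{proof}

The size of the candidate space does not enter this bound.

\section{The sharp price of heavy tails}\label{sec:price}

\paragraph{Contract.} Define the \emph{price}
\[
\Pi(M,K)=\limsup_{n\to\infty}\ \sup\ \frac{R_{\lceil Kn\rceil}(M)}{\RG_n(M)},
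\]
where the supremum is over all dimensions and all one-stage tasks with $|\mu_\theta|\le1$ and positive Gaussian risk. Put $\beta_M=\sqrt{2\log M}$.

\begin{theorem}[Exact exponent]\label{thm:price}
There is an absolute constant $M_0$ such that, for all $M\ge M_0$ and $K>1$,
\[
M^{(1-2/\beta_M)^2/(2K-1)}\ \le\ \Pi(M,K)\ \le\ M^{1/(2K-1)} .
\]
For $K=1$ the same holds with the upper bound doubled. The lower bound uses only $M$ worlds with i.i.d.\ two-valued measurements.
\end{theorem}

\paragraph{Why capacity sets the price.} Let one of $M$ candidates be defective, and let the task be to avoid it. Suppose the defect raises that candidate's score by $\Delta$ standard errors. Under Gaussian noise the lowest score lies about $\beta_M$ standard errors below zero, and choosing it lowers the risk by the factor $e^{-\Delta\beta_M-\Delta^2/2}$. An admissible noise can produce the same shift with a rare spike, which stays absent with probability about $e^{-K\Delta^2}$. In that event all candidates look alike. The gap between the two exponents is
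\[
\max_\Delta\Bigl\{\Delta\beta_M-\bigl(K-\tfrac12\bigr)\Delta^2\Bigr\}=\frac{\log M}{2K-1}.
\]
Both risks in this example are small. The next theorem shows that the effect persists at constant failure levels.

\begin{theorem}[The overhead is linear in the frozen bits]\label{thm:overhead}
Fix $0<\delta<\delta'<1$ and $c>0$, and put $N=\lceil cn\log M\rceil$. For all sufficiently large $M$:
\begin{enumerate}
\item[(i)] If $\frac1{2c}<\log\frac{\delta'}{\delta}$, then for every $n\ge1$ and every one-stage task with $|\mu_\theta|\le1$, the bound $\RG_n(M)\le\delta$ implies $R_N(M)\le\delta'$.
\item[(ii)] If $\frac1{2c}>\log\frac{\delta'}{(1-\delta')\delta}$, then for every $n\ge M$ some such task has $\RG_n(M)\le\delta$ and $R_N(M)>\delta'$. The task is to select a sound candidate out of $M$ when a fixed fraction of them are sound.
\end{enumerate}
\end{theorem}

For example, a task solved with probability $0.99$ from $n$ Gaussian measurements may need $\Omega(n\log M)$ admissible measurements to be solved with probability $0.01$. Conversely, $O(n\log M)$ measurements always give probability $0.98$. The two thresholds for $1/(2c)$ differ by $\log\frac1{1-\delta'}$, which vanishes with $\delta'$.

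\section{Other moment contracts}\label{sec:moments}

\subsection{Higher moments: a capacity threshold}

\paragraph{Contract.} Fix $q>2$ and $\kappa\ge1$. Consider one-stage tasks whose means satisfy $|\mu_\theta|\le1$ and have diameter at most $\rho>0$. Let $R^{(q)}_N(M)$ be the risk against admissible noises that also satisfy $\E[|\ip eX|^q\mid\text{past}]\le\kappa^q$ for every unit vector $e$. Put
\[
\omega=\kappa^{q/(q-1)}\rho^{(q-2)/(q-1)} .
\]

\begin{theorem}[Capacity threshold]\label{thm:q}
Let $K>1$.
\begin{enumerate}
\item[(i)] If $N$ and $A$ satisfy \eqref{eq:A}, every such task has $R^{(q)}_N(M)\le A\,M^{4K\omega/(K-1)}\,\RG_n(M)$.
\item[(ii)] If $M\ge M_0$, $\rho\le\frac12$ and $\omega\le1$, then some such task and some effort $n\ge\omega\log M/(16K^2\rho)$ have
\[
R^{(q)}_{\lceil Kn\rceil}(M)\ge(1-\rho)\,M^{\omega/(8K)}\,\RG_n(M)>0 .
\]
\item[(iii)] Fix $q,\kappa,K$ and let $\rho\to0$, $M\to\infty$. The bound $R^{(q)}_{\lceil Kn\rceil}(M)\le(1+o(1))\RG_n(M)$ holds along every sequence of tasks and efforts $n\to\infty$ if and only if $\rho^{(q-2)/(q-1)}\log M\to0$.
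\end{enumerate}
\end{theorem}

The moment assumption concerns one-dimensional marginals only. The dimension may be far larger than $n$, so the sample mean need not be close to Gaussian.

\subsection{Covariance bounds and infinite world classes}\label{sec:cov}

\paragraph{Contract.} Let $\Rcov_N(M)$ be the risk of a one-stage task against all i.i.d.\ noises with mean $\mu_\theta$ and covariance $\preceq I$. Gaussian noise is among them, so $\Rcov_N(M)\ge\RG_N(M)$. When all failure probabilities are $0$ or $1$, define the \emph{covering radius} $r_*$ as the supremum of the $r$ for which some $M$ programs have the following property: for every $y\in\R^d$, one of them succeeds in all worlds with $|\mu_\theta-y|\le r$.

\begin{corollary}[Bounded covariance]\label{cor:cov}
Let $K\ge1$.
\begin{enumerate}
\item[(i)] If all means lie in a known ball of radius $\rho_0$, then $\Rcov_N(M)\le2M^{1/(2K-1)}\RG_n(M)$ for $N=\lceil(1+\rho_0^2)Kn\rceil$.
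\item[(ii)] For unrestricted means and $\eps,\alpha\in(0,\frac12]$, we have $\Rcov_N(M)\le2M^{1/(2K-1)}\RG_n(M)+\alpha$ for
$N=\lceil(1+\eps)Kn\rceil+\lceil C(d+\log\frac1\alpha)/\eps\rceil$, where $C$ is absolute.
\item[(iii)] In the setting of (i), fix $M$ and a task with failure probabilities in $\{0,1\}$ and $0<r_*<\infty$. Every limit point of $-\frac1N\log\Rcov_N(M)$ lies in $\bigl[\frac{r_*^2}{2(1+\rho_0^2)},\frac{r_*^2}2\bigr]$.
\end{enumerate}
\end{corollary}

In the continuous model of \citet{song}, a covering margin $d_*>0$ gives the Gaussian exponent $d_*^2/(8\sigma^2)$. By (i), the exponent is at least $d_*^2/(8\sigma^2+2)$ uniformly over all i.i.d.\ noises of variance at most $\sigma^2$, with the same frozen capacity and deployment budgets.

\section{Unification and laws of transfer}\label{sec:laws}

Table~\ref{tab:price} collects the exchange rates between data, capacity and reliability.

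\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
moments & measurements & worst-case factor on failure & result\\
\midrule
second & $n$ & $M^{1+o(1)}$ & Theorem~\ref{thm:price}\\
second & $Kn$ & $M^{(1+o(1))/(2K-1)}$ & Theorem~\ref{thm:price}\\
second & $cn\log M$ & $e^{1/(2c)}+o(1)$ & Theorem~\ref{thm:price}\\
$q$th, small $\rho$ & $Kn$, $K>1$ & $M^{\Theta(\rho^{(q-2)/(q-1)})}$ & Theorem~\ref{thm:q}\\
\bottomrule
\end{tabular}
\caption{One-stage tasks as $M\to\infty$. The first three rows are values of $\Pi$. The last row is the worst case over $n$, up to a factor $2$, with $q,\kappa,K$ fixed.}
\label{tab:price}
\end{table}

\paragraph{Answers to Q1--Q4.} Q1: under a second-moment bound, every finite protocol transfers, even against noise that reacts to it. Q2: the logarithm of the cost is at most the selection information divided by $2K-1$, plus $\log 2$, and this coefficient is optimal. Q3: tasks that exploit the extreme of many weak scores pay the full price. Q4: with $q>2$ moments and weak signals, the price vanishes exactly when $\log M=o(\rho^{-(q-2)/(q-1)})$.

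\paragraph{Scope.} The results count measurements and frozen states, and do not bound training time or workspace. The moment bound must be known, and the noise may not bias the conditional mean. Sharpness refers to the worst task, and the lower bounds use noise whose shape depends on the world. Under a covariance bound alone, some localization or additive error is unavoidable. Indeed, the laws $\delta_0$ and $b^{-2}\delta_0+(1-b^{-2})\delta_b$ have variance at most one and $N$-sample overlap $b^{-2N}$, while the Gaussian overlap at the same means is $e^{-\Omega(nb^2)}$ as $b\to\infty$.

\paragraph{Open problems.} The subpolynomial factor in $\Pi(M,K)$; efficient transfers for structured rules; the exact constant in Theorem~\ref{thm:q}; verifiers with a bounded adversarial bias.

\appendix

\section{Theorem-level attribution and related work}\label{app:attribution}

\begin{table}[ht]
\centering\small
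\begin{tabular}{@{}p{0.17\linewidth}p{0.47\linewidth}p{0.28\linewidth}@{}}
\toprule
Result & Inherited ingredient & Added here\\
\midrule
Lemmas~\ref{lem:cert}, \ref{lem:step} & H\"older's inequality; linear test functions, as in the Hammersley--Chapman--Robbins bound & certificates for nested soft minima\\
Theorem~\ref{thm:transfer} & Lindeberg replacement; Poissonization; passage from Bayes risks to a single rule \citep{torgersen}; sequence form \citep{vs} & exponent $1/(2K-1)$; interaction; selection information\\
Theorems~\ref{thm:price}--\ref{thm:q} & Gaussian extremes; rare-atom noise \citep{dllo} & matching bounds in $M$, $K$ and $\rho$\\
Corollary~\ref{cor:cov} & pilot estimator \citep{lm}; witness argument \citep{song} & direct consequence\\
\bottomrule
\end{tabular}
\caption{Attribution. Our claim of novelty concerns the dependence on the number of outcomes. We claim none for special cases such as testing or mean estimation.}
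\end{table}

\paragraph{Heavy-tailed estimation.} On the line, the Gaussian confidence width is attainable at high confidence under a variance bound \citep{catoni,lv}; see \citet{vpz} for other moment classes. In higher dimension \citet{lm} obtain the Gaussian rate, and \citet{ghp} study its constant. These results give explicit estimators for one loss. Theorem~\ref{thm:transfer} is not explicit, but it applies to every success relation.

\paragraph{Least favorable noise and comparison of experiments.} Gaussian noise is extremal for the Cram\'er--Rao bound \citep{psq} and for mutual information with Gaussian inputs \citep{dc}. \citet{sa} convert codes for Gaussian networks into codes for other additive noises, asymptotically in the block length. \citet{mpst} compare two fixed binary experiments in large samples. The less noisy order \citep{mp} and low-degree comparisons \citep{kunisky} are dimension-free, but they compare divergences and likelihood-ratio norms. To our knowledge none of these works determines how the comparison degrades with the number of outcomes.

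\paragraph{Search problems and selection.} In query complexity, weak noisy queries can be polynomially more useful than exact queries of the same information cost. This happens for relations \citep{glss} and for adaptively computed partial functions, but not for nonadaptively computed Boolean functions \citep{bb}. These are the closest precedents for the contrast between few and many outcomes. \citet{kwa} show that the benefit of optimizing a noisy reward depends on the tails of its error. Charging a procedure for the description length or max-information of its output is an idea from adaptive data analysis \citep{dwork}.

\section{Proofs for Gaussian transfer}\label{app:transfer}

\subsection{Soft minima and certificates}

Fix $s\ge1$ and a finite set $\cI$. Vectors in $[0,\infty)^{\cI}$ are multiplied coordinatewise, and $e_i$ is the $i$th unit vector. Put $\smin_uF_u=(\sum_uF_u^{-s})^{-1/s}$, with value $0$ if some $F_u$ is $0$. For a family $m=(m_i)_{i\in\cI}$ in $\R^d$ and a standard Brownian motion $B$ in $\R^d$, define
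\[
\Lambda_i(t)=e^{\ip{m_i}{B_t}-t|m_i|^2/2},\qquad G^m_tF(L)=\E\,F(L\Lambda(t)).
\]
Thus $\Lambda_i(t)$ is the likelihood ratio of $\cN(tm_i,tI)$ against $\cN(0,tI)$.

Let $\cF$ be the smallest class of functions on $[0,\infty)^{\cI}$ that contains the linear functions with positive coefficients and is closed under finite soft minima and under every $G^m_t$. Each $F\in\cF$ lies between two positive multiples of $|L|_1$. Since $\E\Lambda_i(t)=1$, the operator $G^m_t$ preserves these multiples.

We use one form of H\"older's inequality. For a positive probability vector $(a_u)$, reals $y_u$, numbers $\phi_u\ge0$ and $b\ge1+1/s$,
\begin{equation}\label{eq:holder}
\Bigl|\sum_ua_uy_u\Bigr|^b\Bigl(\sum_ua_u\phi_u^{-s}\Bigr)^{-1/s}\le\sum_ua_u|y_u|^b\phi_u .
\end{equation}
With $1/(b-1)$ in place of $s$ this is H\"older's inequality. Since $1/(b-1)\le s$, monotonicity of power means gives \eqref{eq:holder}.

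\begin{lemma}[Certificates]\label{lem:cert}
Every $F\in\cF$ is $C^2$ on $(0,\infty)^{\cI}$. At a point $L$ of this set put
\[
\gamma_i=\frac{L_i\,\partial_iF}{F},\qquad \Gamma_{ij}=-\frac{L_iL_j\,\partial_{ij}F}{(s+1)F}.
\]
There is a random pair $(J,\xi)\in\cI\times\R^{\cI}$, with law measurable in $L$, such that
\begin{enumerate}
\item[(a)] $\E e_J=\gamma$, $\ \E\xi=0$ and $\E\,\xi e_J^\top=\E\,\xi\xi^\top=\Gamma$;
\item[(b)] for all $p\in[0,\infty)^{\cI}$, $z\in\R^{\cI}$, $y\in\R$ and $b\ge1+1/s$,
\[
|y|^b\,F(Lp)\le F(L)\,\E\bigl[\,|y+\ip\xi z|^b\,p_J\bigr].
\]
\end{enumerate}
If $F=G_t^m\smin_uF_u$ with all $F_u$ linear, then $\xi$ is a difference of two probability vectors.
\end{lemma}

\begin{proof}
We use induction on the construction of $F$. Note that (a) implies $0\le\gamma_i\le1$. It also implies that $\Gamma$ is positive semidefinite and, by Cauchy--Schwarz, that $\Gamma_{ii}\le\sqrt{\Gamma_{ii}}$. Hence $|\Gamma_{ij}|\le1$.

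\emph{Linear functions.} Take $J\sim\gamma$ and $\xi=0$. Then $\Gamma=0$, and (b) is an equality.

\emph{Soft minima.} Let $F=\smin_uF_u$, and mark the data of $F_u$ at $L$ with a superscript $u$. The numbers $a_u=(F/F_u)^s$ sum to one. Along any line through $L$ we have $F'=\sum_u(F/F_u)^{s+1}F_u'$, so
\[
\frac{F'}F=\sum_ua_u\frac{F_u'}{F_u},\qquad
\frac{F''}F=\sum_ua_u\frac{F_u''}{F_u}-(s+1)\sum_ua_u\Bigl(\frac{F_u'}{F_u}-\frac{F'}F\Bigr)^2 .
\]
Therefore $\gamma=\sum_ua_u\gamma^u$ and $\Gamma=\sum_ua_u[\Gamma^u+(\gamma^u-\gamma)(\gamma^u-\gamma)^\top]$. Draw $u$ with probability $a_u$, draw $(J^u,\xi^u)$, and set
\[
J=J^u,\qquad \xi=\gamma^u-\gamma+\xi^u .
\]
Then $\E e_J=\gamma$ and $\E\xi=0$. Also $\E\,\xi e_J^\top=\sum_ua_u[(\gamma^u-\gamma)(\gamma^u)^\top+\Gamma^u]=\Gamma$. The cross terms in $\E\,\xi\xi^\top$ vanish because $\E\xi^u=0$, so this matrix equals $\Gamma$ too.

For (b), put $\phi_u=F_u(Lp)/F_u(L)$ and $y_u=y+\ip{\gamma^u-\gamma}z$. Then $\sum_ua_uy_u=y$ and $F(Lp)/F(L)=(\sum_ua_u\phi_u^{-s})^{-1/s}$. By \eqref{eq:holder} and property (b) of each $F_u$,
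\[
|y|^b\,\frac{F(Lp)}{F(L)}\le\sum_ua_u|y_u|^b\phi_u\le\sum_ua_u\,\E\bigl[|y_u+\ip{\xi^u}z|^bp_{J^u}\bigr]=\E\bigl[|y+\ip\xi z|^bp_J\bigr].
\]

\emph{Gaussian averages.} Let $F=G^m_tH$. The bounds on $\gamma$ and $\Gamma$ for $H$ show that the first two derivatives of $L\mapsto H(L\Lambda(t))$ are at most a constant times $|\Lambda(t)|_1$, locally uniformly in $L$. We may therefore differentiate under the expectation. Draw $\Lambda$ from the law of $\Lambda(t)$ reweighted by $H(L\Lambda)/F(L)$. Then $\gamma$ and $\Gamma$ are the averages of the corresponding quantities of $H$ at $L\Lambda$, and $F(Lp)/F(L)$ is the average of $H(L\Lambda p)/H(L\Lambda)$. Drawing $(J,\xi)$ from the certificate of $H$ at $L\Lambda$ gives (a) and (b).

The last claim follows from these three constructions.
\end{proof}

Define
\[
\cL^mF(L)=\frac12\sum_{i,j}\ip{m_i}{m_j}\,L_iL_j\,\partial_{ij}F(L).
\]
Since $d\Lambda_i=\Lambda_i\ip{m_i}{dB}$, It\^o's formula and the derivative bounds above give $\partial_tG^m_tF=G^m_t\cL^mF$. The operator $\cL^m$ commutes with coordinatewise scaling. Hence
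\begin{equation}\label{eq:heat}
\partial_tG^m_tF=\cL^mG^m_tF,\qquad |G^m_tF(L)|+|\partial_tG^m_tF(L)|\le c\,|L|_1 ,
\end{equation}
with $c$ independent of $t$ and $L$.

If some coordinates of $L$ vanish, we delete them from $\cI$. The restriction of $F$ belongs to the class $\cF$ of the smaller index set, so \eqref{eq:heat} and the next lemma still apply. At $L=0$ all terms vanish.

\begin{lemma}[One measurement]\label{lem:step}
Let $F\in\cF$. For $i\in\cI$ let $p_i$ be a probability mass function on a countable subset of $\R^d$, with mean $m_i$ and second moment matrix $\preceq\sigma^2I$. Put $p(x)=(p_i(x))_i$ and $\lambda=\sigma^2(s+1)/2$. Then
\begin{equation}\label{eq:step}
\lambda\Bigl(\sum_xF(Lp(x))-F(L)\Bigr)\le\cL^mF(L).
\end{equation}
\end{lemma}

\begin{proof}
Take a certificate at $L$. Put $D=\sum_i\xi_im_i$ and $V=\sum_{i,j}\Gamma_{ij}\ip{m_i}{m_j}$. By (a),
\begin{equation}\label{eq:V}
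\E\ip D{m_J}=\E|D|^2=V,\qquad \cL^mF(L)=-\frac{s+1}2\,VF(L).
\end{equation}
For $\zeta>0$ apply (b) with $y=1$, $p=p(x)$ and $z_i=-\zeta\ip{m_i}x$, and sum over $x$:
\begin{equation}\label{eq:test}
\sum_x\frac{F(Lp(x))}{F(L)}\le\E\sum_xp_J(x)\,\bigl|1-\zeta\ip Dx\bigr|^b .
\end{equation}
The choice $b=2$ is allowed because $s\ge1$. The right side is then at most $1-2\zeta V+\zeta^2\sigma^2V$, which equals $1-V/\sigma^2$ at $\zeta=\sigma^{-2}$. Together with \eqref{eq:V} this gives \eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}

Put $s=2K-1$. Choose a mesh $\eta>0$, and put $\sigma^2=1+\eta^2/4$ and $\lambda=K\sigma^2$. By \eqref{eq:A} we can take $\eta$ so small that $A\cdot\Prob(\Poi(\lambda n)\le N)\ge1$. Write $\Poi_a(k)=e^{-a}a^k/k!$. Steps 1--5 construct a rule that takes $\Poi(\lambda t_v)$ measurements at node $v$ and satisfies \eqref{eq:transfer} without the factor $A$. Step 6 enforces the budget.

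\paragraph{Step 1: countable records.} The rule rounds every measurement to $\eta\Z^d$, without bias and independently across coordinates, and keeps only the rounded value. This preserves the mean and adds at most $(\eta^2/4)I$ to the second moment. A \emph{record} $h$ lists the rounded measurements taken so far, with their nodes.

For a world and an admissible noise, let $L(h)$ be the probability of the rounded values in $h$ when the nodes and the numbers of measurements are forced to be those of $h$. It does not depend on the rule. If $hx$ extends $h$ by one measurement at $v$, averaging Definition~\ref{def:noise} over the unrounded past gives
\begin{equation}\label{eq:record}
\sum_xL(hx)=L(h),\qquad\sum_xx\,L(hx)=\mu_vL(h),\qquad\sum_xxx^\top L(hx)\preceq\sigma^2L(h)\,I .
\end{equation}

\paragraph{Step 2: reduction to a weighted problem.} For a node $v$ and a record $h$ on arrival at $v$, let $\psi(v,h)$ be the product of the rule's probabilities for the moves leading to $v$. These numbers lie in $[0,1]$, equal $1$ at the root, and satisfy
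\[
\sum_{u\text{ child of }v}\psi(u,hx_{1:k})=\psi(v,h)
\]
for every string $x_{1:k}$ of measurements at $v$. Conversely, every such family comes from a rule, by taking ratios. The families form a convex set that is compact in the product topology. Moreover
\[
\Prob(W=w)=\sum_h\psi(w,h)\,Q(h)\,L(h),
\]
where $Q(h)$ is the product of the Poisson probabilities of the counts in $h$ along the path to $w$. Since $\sum_hQ(h)L(h)=1$ for each $w$, this probability is affine and continuous in $\psi$.

By compactness it suffices to find a rule for each finite family $\cI$ of pairs of a world $\mu^i$ and an admissible noise. Write $\Prob_i$ and $L_i$ for the $i$th pair, and put $U_{iw}=\E^{\mathrm G}_{\mu^i}[e^{\imath/s}\mathbf 1\{W=w\}]$. The achievable arrays $(\Prob_i(W=w))_{i,w}$ form a compact convex set. If none of them lay below $U$, strict separation would give weights $c_{iw}\ge0$ for which
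\begin{equation}\label{eq:goal}
\min_\psi\sum_{i,w}c_{iw}\,\Prob_i(W=w)\le\sum_{i,w}c_{iw}U_{iw}
\end{equation}
fails. It would still fail after a small increase of all the weights. So it is enough to prove \eqref{eq:goal} for positive weights. From now on $L(h)=(L_i(h))_{i\in\cI}$.

\paragraph{Step 3: the softened Gaussian value.} Let $G^v_t$ and $\cL^v$ be the operators for the means $(\mu^i_v)_{i\in\cI}$. Define functions in $\cF$ from the leaves upward:
\[
F_w(L)=\nu(w)^{-1/s}\sum_ic_{iw}L_i,\qquad S_v=\smin_{u\text{ child of }v}F_u,\qquad F_v=G^v_{t_v}S_v .
\]
For any probability vector $(r_u)$ on the children, H\"older's inequality gives $S_v\le\sum_ur_u^{1+1/s}F_u$. Apply this with the move probabilities of the Gaussian rule, from the root downward. Let $\E_0$ denote expectation when all $Y_v$ are independent and centered. Let $r(w)$ be the product of the move probabilities on the path to $w$, and $\Lambda_i(w)$ the likelihood ratio of world $\mu^i$ along that path. We obtain
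\begin{equation}\label{eq:gauss}
F_{\mathrm{root}}(\mathbf 1)\le\sum_{i,w}c_{iw}\,\E_0\Bigl[\Lambda_i(w)\,r(w)\Bigl(\frac{r(w)}{\nu(w)}\Bigr)^{1/s}\Bigr]=\sum_{i,w}c_{iw}U_{iw}.
\end{equation}

\paragraph{Step 4: one node.} For every internal node $v$ and arrival record $h$ we claim
\begin{equation}\label{eq:node}
\sum_{k\ge0}\Poi_{\lambda t_v}(k)\sum_{x_{1:k}}S_v(L(hx_{1:k}))\le F_v(L(h)).
\end{equation}
For $0\le\tau\le t_v$ put
\[
f_k(t)=\sum_{x_{1:k}}G^v_tS_v(L(hx_{1:k})),\qquad \Psi(\tau)=\sum_{k\ge0}\Poi_{\lambda\tau}(k)\,f_k(t_v-\tau).
\]
The left side of \eqref{eq:node} is $\Psi(t_v)$ and the right side is $\Psi(0)$. By \eqref{eq:heat} and \eqref{eq:record}, the series for $f_k$ and $f_k'$ converge uniformly and are bounded by $c|L(h)|_1$. We may therefore differentiate term by term:
\[
\Psi'(\tau)=\sum_{k\ge0}\Poi_{\lambda\tau}(k)\,\bigl[\lambda(f_{k+1}-f_k)-f_k'\bigr](t_v-\tau).
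\]
For $h'=hx_{1:k}$, apply Lemma~\ref{lem:step} to $F=G^v_tS_v$ at $L(h')$, with $p_i(x)=L_i(h'x)/L_i(h')$ for the indices with $L_i(h')>0$. Its hypotheses hold by \eqref{eq:record}. Summing over $x_{1:k}$ and using \eqref{eq:heat} gives $\lambda(f_{k+1}-f_k)\le f_k'$. Hence $\Psi'\le0$, which proves \eqref{eq:node}.

\paragraph{Step 5: the rule.} Let $\nu(v)$ be the total weight of the leaves below $v$. After measuring at $v$, move to a child $u$ that minimizes $\nu(u)^{1/s}F_u(L)$ at the current likelihood vector $L$. If this minimum is $y>0$, then $F_u(L)^{-s}\le\nu(u)y^{-s}$ for all children. Summing over them shows
\begin{equation}\label{eq:greedy}
\min_u\nu(u)^{1/s}F_u(L)\le\nu(v)^{1/s}S_v(L),
\end{equation}
which is trivial if $y=0$.

Let $C_v(h)$ be the weighted cost of continuing from $(v,h)$ with this rule. Thus $C_w(h)=\sum_ic_{iw}L_i(h)$ at a leaf. At an internal node, $C_v(h)=\sum_k\Poi_{\lambda t_v}(k)\sum_{x_{1:k}}C_u(hx_{1:k})$, where $u$ is the child chosen at $hx_{1:k}$. We have
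\[
C_v(h)\le\nu(v)^{1/s}F_v(L(h)).
\]
This is an equality at the leaves, and it passes from children to parent by \eqref{eq:greedy} and \eqref{eq:node}. At the root it reads $\sum_{i,w}c_{iw}\Prob_i(W=w)\le F_{\mathrm{root}}(\mathbf 1)$. With \eqref{eq:gauss} this proves \eqref{eq:goal}.

\paragraph{Step 6: the budget.} Take the rule supplied by Step 2, and generate its counts from a private Poisson process of rate $\lambda$ on $[0,n]$. Node $v$ uses the number of points in $(T_v,T_v+t_v]$, where $T_v$ is the total effort of its strict ancestors. These intervals are disjoint along each path, so the law of the run is unchanged.

Now draw the process conditioned on having at most $N$ points. The resulting rule has budget $N$. The process is independent of all other sources of randomness, so the new law of the run is the old law conditioned on an event of probability at least $1/A$. This proves \eqref{eq:transfer}.

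Finally, for an integer $N\ge Kn$ we have $\Prob(\Poi(Kn)\le N)\ge\Prob(\Poi(N)\le N)>\frac12$ \citep{teicher}, so $A=2$ is allowed. For uniform $\nu$ we have $\imath\le\log M$. Multiplying by the failure probability of the program assigned to $w$ and summing over $w$ gives \eqref{eq:law}. \qed

\section{Proofs for the sharp price}\label{app:price}

\begin{lemma}[Gaussian minimum]\label{lem:min}
There is $M_0$ with the following property. Let $M\ge M_0$, let $Z_1,\dots,Z_M$ be independent standard normal variables, and let $0\le\Delta\le\beta_M$. Then
\[
\Prob\Bigl(Z_1+\Delta\le\min_{j\ge2}Z_j\Bigr)\le\frac1M\,e^{-\Delta^2/2-\Delta(\beta_M-2)} .
\]
\end{lemma}

\begin{proof}
Write $\beta=\beta_M$ and $Z_*=\min_jZ_j$. By a change of measure and symmetry, the probability equals $M^{-1}e^{-\Delta^2/2}\,\E e^{\Delta Z_*}$. Let $\Phi$ be the standard normal distribution function. Splitting at $Z_*=1-\beta$ gives
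\[
\E e^{\beta Z_*}\le e^{-\beta(\beta-1)}+e^{\beta^2/2}\,\Phi(\beta-1)^{M-1}.
\]
Integrating the normal density over $[\beta-1,\beta-\frac12]$ shows that $(M-1)(1-\Phi(\beta-1))\ge c\,e^{\beta/2}$ for an absolute $c>0$. For large $M$ the second term is therefore smaller than the first, and $\E e^{\beta Z_*}\le e^{-\beta(\beta-2)}$. Jensen's inequality gives $\E e^{\Delta Z_*}\le(\E e^{\beta Z_*})^{\Delta/\beta}\le e^{-\Delta(\beta-2)}$.
\end{proof}

We enlarge $M_0$ so that $\beta_M>2$ and $(\beta_M-2)^2\ge\sqrt2\log M$ for all $M\ge M_0$.

\paragraph{The avoidance task.} World $i\in[M]$ has mean $ae_i\in\R^M$. There are $M$ programs, and program $w$ fails exactly in world $w$. In world $i$ let the measurements be i.i.d., equal to $(a/p)e_i$ with probability $p$ and to $0$ otherwise. This noise is admissible when $a^2\le p\le1$.

With probability $(1-p)^N$ all $N$ available measurements are zero. On that event the output law is the same in all worlds, so some world fails with probability at least $(1-p)^N/M$. A Gaussian rule can choose the smallest coordinate. Put $\Delta=a\sqrt n$. If $\Delta\le\beta_M$, Lemma~\ref{lem:min} shows that the risk under this noise is at least
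\begin{equation}\label{eq:ratio}
(1-p)^N\,e^{\Delta^2/2+\Delta(\beta_M-2)}\;\RG_n(M).
\end{equation}
The Gaussian risk is positive, because the minimum of the $M$ Gaussian densities has positive integral.

\begin{proof}[Proof of Theorem~\ref{thm:price}]
For the lower bound take $\Delta=(\beta_M-2)/(2K-1)$, $p=a^2=\Delta^2/n$ and $N=\lceil Kn\rceil$. As $n\to\infty$, the factor in \eqref{eq:ratio} tends to
\[
\exp\Bigl(\Delta(\beta_M-2)-\bigl(K-\tfrac12\bigr)\Delta^2\Bigr)=\exp\frac{(\beta_M-2)^2}{2(2K-1)}=M^{(1-2/\beta_M)^2/(2K-1)} .
\]
For $K=1$ the upper bound is \eqref{eq:law}. For $K>1$ apply Theorem~\ref{thm:transfer} with some $K'\in(1,K)$ and $N=\lceil Kn\rceil$. Since $\Prob(\Poi(K'n)\le N)\to1$, we get $\Pi(M,K)\le M^{1/(2K'-1)}$. Let $K'\uparrow K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overhead}]
\emph{(i)} Choose $c'<c$ with $e^{1/(2c')}<\delta'/\delta$, and apply Theorem~\ref{thm:transfer} with $K=c'\log M$. As $M\to\infty$, Chebyshev's inequality gives $\Prob(\Poi(Kn)\le N)\to1$ uniformly in $n\ge1$. Also $M^{1/(2K-1)}\to e^{1/(2c')}$. The resulting factor is eventually below $\delta'/\delta$.

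\emph{(ii)} Put $\vartheta=1/(2c)$. By hypothesis there is a number $\Omega$ with
\[
\Omega e^{-2\vartheta}<\delta,\qquad \Omega e^{-\vartheta}>\frac{\delta'}{1-\delta'} .
\]
A world is a set of $m=\lceil M/(1+\Omega)\rceil$ sound candidates in $[M]$, and program $w$ succeeds when $w$ is sound. Put $\Delta=2\vartheta/\beta_M$ and $a=\Delta/\sqrt n$. The mean has coordinate $0$ at sound candidates and $a$ at the others. For large $M$ and $n\ge M$ we have $Ma^2\le1$. All limits below are as $M\to\infty$, uniformly in $n\ge M$.

The Gaussian rule chooses the smallest coordinate. It fails only if some unsound candidate scores below all the sound ones. By a union bound and Lemma~\ref{lem:min},
\[
\RG_n(M)\le\frac{M-m}{m+1}\,e^{-\Delta(\beta_{m+1}-2)}\longrightarrow\Omega e^{-2\vartheta}<\delta .
\]

Now let each measurement equal $e_j/a$ with probability $a^2$ for every unsound $j$, and $0$ otherwise, independently. This noise is admissible. Call $j$ \emph{flagged} if $e_j/a$ occurs among the $N$ measurements, and let $H$ count the unsound candidates that are not flagged. Under the uniform prior, the posterior is uniform on the $m$-subsets of the $H+m$ unflagged candidates. So every rule has average failure probability at least $\E[H/(H+m)]$.

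We have $\E H=(M-m)(1-a^2)^N$, $a\to0$ and $Na^2\to2c\vartheta^2=\vartheta$. Since $(1-2a^2)^N\le(1-a^2)^{2N}$, the indicators in $H$ are negatively correlated, and $\operatorname{Var}H\le M$. Thus $H/m\to\Omega e^{-\vartheta}$ in probability. The lower bound tends to $\Omega e^{-\vartheta}/(1+\Omega e^{-\vartheta})>\delta'$.
\end{proof}

\section{Proofs for other moment contracts}\label{app:moments}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
\emph{(i)} Put $\eps=(K-1)/(2K)$ and $s=\eps/(2\omega)$, so that $1/s=4K\omega/(K-1)$. If $s\le1$, the claim follows from Theorem~\ref{thm:transfer}. Otherwise we repeat its proof with this $s$ and with $\lambda=K\sigma^2$, using only the worlds and noises of the present contract. The relation between $s$ and $\lambda$ entered only through \eqref{eq:step}, so it suffices to prove that inequality.

Rounding raises $\kappa$ to at most $\tilde\kappa=\kappa+\eta\sqrt d$. The protocol has one internal node. By the last claim of Lemma~\ref{lem:cert}, $D$ is then a difference of two convex combinations of the means. Hence $|D|\le\rho$ and $\E|D|^q\le\rho^{q-2}V$.

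Let $b=1+1/s\in(1,2)$. For every real $z$,
\[
|1+z|^b\le1+bz+\frac{b(b-1)}{2(1-\eps)}\,z^2+\eps^{2-q}|z|^q .
\]
For $z\ge-\eps$ this is Taylor's theorem, since $(1+z)^{b-2}\le1/(1-\eps)$ on that range. For $z<-\eps$, concavity gives $((1+z)^2)^{b/2}\le1+bz+z^2$, and $z^2\le\eps^{2-q}|z|^q$.

Insert this bound in \eqref{eq:test} with $\zeta=(1-\eps)s/\sigma^2\le s$. By \eqref{eq:V},
\[
1-\sum_x\frac{F(Lp(x))}{F(L)}\ge V\Bigl[\frac{(1-\eps)(s+1)}{2\sigma^2}-\eps^{2-q}s^q\tilde\kappa^q\rho^{q-2}\Bigr].
\]
We have $s^{q-1}\kappa^q\rho^{q-2}=(s\omega)^{q-1}=(\eps/2)^{q-1}$, so the subtracted term is $2^{1-q}(\tilde\kappa/\kappa)^q\eps s$. Because $q>2$, it is at most $\eps s/(2\sigma^2)$ for a fine enough mesh. The bracket is then at least $(1-2\eps)(s+1)/(2\sigma^2)=(s+1)/(2\lambda)$. This proves \eqref{eq:step}.

\emph{(ii)} Use the avoidance task with $a=\rho/\sqrt2$ and $p=(a/\kappa)^{q/(q-1)}$. Its means have diameter $\rho$, and $p\le\rho\le\frac12$. The largest marginal $q$th moment is $a^qp^{1-q}=\kappa^q$. The largest marginal second moment is $\varphi=a^2/p\in[\omega/\sqrt2,\omega]$, which is at most $1$.

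Take $\Delta=\varphi(\beta_M-2)/(4K)$, $n=\Delta^2/a^2$ and $N=\lceil Kn\rceil$. Since $1-p\ge e^{-2p}$, we have $(1-p)^N\ge(1-\rho)e^{-2K\Delta^2/\varphi}$. The factor in \eqref{eq:ratio} is therefore at least
\[
(1-\rho)\exp\frac{\varphi(\beta_M-2)^2}{8K}\ge(1-\rho)M^{\omega/(8K)} .
\]
Also $n=\varphi(\beta_M-2)^2/(16K^2p)\ge\omega\log M/(16K^2\rho)$.

\emph{(iii)} If $\omega\log M\to0$, apply (i) with some $K'\in(1,K)$ and $N=\lceil Kn\rceil$. Then $A$ may tend to $1$. Otherwise $\omega\log M$ is bounded away from zero along a subsequence. There (ii) supplies tasks with $n\to\infty$ whose risk ratio has lower limit greater than $1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
\emph{(i)} Let $y$ be the center of the ball and $\sigma_0^2=1+\rho_0^2$. The measurement $(X-y)/\sigma_0$ is admissible for the mean $\mu'=(\mu_\theta-y)/\sigma_0$. If $Y'$ is a Gaussian observation of $\mu'$ with effort $\sigma_0^2n$, then $Y'/\sigma_0+ny\sim\cN(n\mu_\theta,nI)$. So any Gaussian rule with effort $n$ can be run on $Y'$. Apply Theorem~\ref{thm:transfer} to the resulting rule.

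\emph{(ii)} We use the following theorem of \citet{lm}. There is an absolute $C_0$ such that, from $m\ge C_0\log(1/\alpha)$ i.i.d.\ measurements with covariance $\preceq I$, some estimator satisfies $|\hat\mu-\mu|^2\le C_0(d+\log(1/\alpha))/m$ with probability at least $1-\alpha$.

Spend $\lceil C(d+\log(1/\alpha))/\eps\rceil$ measurements on this estimator, and round it to a point $y$ of a fine countable grid. For suitable $C$ we have $|y-\mu_\theta|^2\le\eps$ with probability at least $1-\alpha$. On the remaining measurements run the rule from (i) with center $y$ and $\rho_0^2=\eps$. All these rules come from the same Gaussian scheme and use the same $M$ programs, so $y$ need not be stored.

\emph{(iii)} By (i) with $K=1$, we have $\RG_N(M)\le\Rcov_N(M)\le2M\,\RG_{N/(1+\rho_0^2)}(M)$. It remains to show that the Gaussian exponent is $r_*^2/2$. Let $Z\sim\cN(0,I)$.

For $r<r_*$ take $M$ programs as in the definition of $r_*$. Select the one whose set of failing means is farthest from the sample mean. That distance is at least $r$, so $\RG_n(M)\le\Prob(|Z|\ge r\sqrt n)=e^{-nr^2/2+o(n)}$.

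For $r>r_*$ and any $M$ programs, there is a point $y$ such that each program $w$ fails in some world $\theta_w$ with $|\mu_{\theta_w}-y|\le r$. The average failure probability over these witnesses is at least $1/M$ times the integral of the minimum of their densities. Taking likelihood ratios against the mean $y$ and using Jensen's inequality gives
\[
\RG_n(M)\ge\frac1M\,\E\,e^{-r\sqrt n|Z|-nr^2/2}\ge\frac1M\,e^{-r\sqrt{nd}-nr^2/2}.
\]
Letting $r\to r_*$ from both sides completes the proof.
\end{proof}

\end{document}
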